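## A DIMENSION-FREE COMPLEXITY BOUND FOR THE NONSMOOTH MAXIMUM PRINCIPLE WITH STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the nonsmooth maximum principle for problems with pure state, mixed and endpoint constraints can be solved approximately with a number of oracle calls independent of all dimensions. The data are autonomous and globally Lipschitz, the dynamics are bounded, the costs are nonnegative, and one admissible process is given. Neither convexity nor a constraint qualification is assumed. The oracles supply values and gradients of the data, projections onto the control and endpoint sets, and pointwise maximizers of the Hamiltonian. In $O(\varepsilon^{-13})$ expected calls, a randomized algorithm finds a process and multipliers that satisfy the constraints, the Euler adjoint inclusion, the Weierstrass condition and the transversality condition within $\varepsilon$, uniformly in time. Subdifferentials are convexified over $\varepsilon$-balls, and the adjoint and Weierstrass errors are relative to the multipliers. For compact control sets and regular mixed constraints, limits of such processes satisfy the exact principle in relaxed form. No dimension-free bound holds for deterministic algorithms, or with the limiting subdifferential of the endpoint cost.

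**Mathematics Subject Classification.** 49K15, 49M05, 49J52, 90C60.

*Keywords and phrases.* Optimal control, state and mixed constraints, maximum principle, oracle complexity.

### 1. INTRODUCTION

Since the appearance of [17], the maximum principle has been valued for a practical reason. It consists of conditions along a single arc, and so it seems to escape the curse of dimensionality that affects dynamic programming. Clarke extended it to Lipschitz data (see [3]). The Euler adjoint inclusion, in which the subdifferential is taken in state and control jointly, goes back to [7]. It was combined with the Weierstrass condition for mixed constraints in [5]. Pure state constraints were added by Biswas and de Pinho [1], and then in [2].

These theorems assert that multipliers exist at a minimizer. Their proofs use Ekeland's principle [9], hence global minimization of auxiliary problems, and they give no efficient way to find a process satisfying the conditions. Classical convergent algorithms, such as those of [15, 18], require smooth data. One may mollify the data, as in [22], but efficient smoothing produces constants that grow with the dimension [14].

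For a single Lipschitz function the picture is clearer. A point that is approximately stationary in the sense of Goldstein [10] can be found at a dimension-free cost [6, 20, 23]. Randomization is necessary for this [13], and without Goldstein's convexification the cost is exponential [14]. For static problems with constraints see [8, 11]. These results do not yield the maximum principle. A stationary point of the reduced cost of a control problem need not satisfy the Weierstrass condition, and it may admit no adjoint arc at all (Example 3.3).

In this paper we prove that the conditions of [1], with the Clarke subdifferential of the endpoint cost, can be met to accuracy $\varepsilon$ with $O(\varepsilon^{-13})$ expected oracle calls. The bound does not depend on the numbers of states, controls or constraints. We know of no earlier complexity bound for a maximum principle with merely Lipschitz dynamics, even without constraints. We also show that the joint Clarke subdifferential has a computational advantage. The inclusion based on it can be solved without maximizing the Hamiltonian, whereas the partially convexified Euler–Lagrange inclusion (see [12]) then requires exponentially many calls.

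The proof borrows four ideas: Clarke's decoupling of the state from the argument of the dynamics [4], integral penalization of the state constraint [1, 21], strong variations [15], and the gradient sampling procedure of [6, 23]. We combine them by freezing the multipliers and improving the process one time cell at a time, within a budget on the total displacement. Each move gains a fixed multiple of its length, as in Ekeland's principle, while the error due to freezing is quadratic. A sweep that exhausts the budget lowers a merit function. A sweep that does not exhaust it certifies all the conditions with one costate.

The result has limits. The data must be autonomous and globally Lipschitz, with bounded dynamics and nonnegative costs, and an admissible process must be supplied. A projection or a pointwise maximization of the Hamiltonian counts as one call. Our constant grows exponentially with the Lipschitz rank, and we do not claim that the exponent 13 is optimal.

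Section 2 describes the problem and the oracles, and Section 3 collects what we need from static optimization. The main results are stated in Section 4 and proved in Sections 5 and 6.

**Notation:** Norms are Euclidean, $B$ is the closed unit ball, $d_A$ is the distance to $A$, and $s^+$ is the componentwise positive part of $s$. We write $N^L_A$ for the limiting normal cone, and $\partial^L$, $\partial^C$ for the limiting and Clarke subdifferentials (see [3, 19]). The *Goldstein subdifferential* of a Lipschitz function is

$$\partial_\varepsilon\varphi(z):=\operatorname{co}\bigcup_{|z'-z|\le\varepsilon}\partial^C\varphi(z').$$

It satisfies $\partial_\varepsilon(\varphi+\psi)\subset\partial_\varepsilon\varphi+\partial_\varepsilon\psi$, and its elements are bounded by the Lipschitz rank of $\varphi$. For the state constraint we use

$$\partial^>_\varepsilon h(x):=\operatorname{co}\bigcup_{|y-x|\le\varepsilon,\ h(y)>0}\partial^Ch(y),\qquad \partial^>h(x):=\operatorname{co}\{\lim\theta_j:\ \theta_j\in\partial^Ch(x_j),\ x_j\to x,\ h(x_j)>0\},$$

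with the convention $0\cdot\emptyset=\{0\}$.

### 2. PROBLEM AND ASSUMPTIONS

Our problem is

$$(P)\quad\left\{\begin{array}{ll}\text{Minimize } J(x,u):=l(x(0),x(1))+\int_0^1L(x(t),u(t))\,dt&\\ \text{subject to}&\\ \dot x(t)=f(x(t),u(t)),\quad u(t)\in U&\text{a.e.,}\\ b(x(t),u(t))=0,\quad g(x(t),u(t))\le0&\text{a.e.,}\\ h(x(t))\le0&\text{for all }t\in[0,1],\\ (x(0),x(1))\in E.&\end{array}\right.$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, the maps $b$ and $g$ take values in $\mathbb R^{m_b}$ and $\mathbb R^{m_g}$, and $h$ is scalar. A *process* is a pair $(x,u)$ satisfying $\dot x=f(x,u)$ and $u\in U$ a.e. It is *admissible* if it satisfies the other constraints too. Data that are Lipschitz in time take this form once time is adjoined as a state.

For $\gamma=(\gamma^b,\gamma^g)$ set

$$S(x):=\{u\in U:\ b(x,u)=0,\ g(x,u)\le0\},$$

$$H(x,u,q):=\langle q,f(x,u)\rangle-L(x,u),\qquad \mathcal L_{q,\gamma}:=L-\langle q,f\rangle+\langle\gamma,(b,g)\rangle.$$

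The assumptions involve a single known constant $K\ge1$.

**[H1]** The maps $f,L,b,g,h,l$ are globally Lipschitz of rank $K$. Moreover $|f|\le K$, $L\ge0$ and $l\ge0$.

**[H2]** The sets $U$ and $E$ are closed.

**[H3]** We are given an admissible process $(x^0,u^0)$ and a number $J^0$ with $J(x^0,u^0)\le J^0\le K$.

An algorithm works in exact arithmetic and may draw random numbers. A *call* is an evaluation of $(x^0,u^0)$ at one time, or one use of one of the following oracles.

**[O1]** Given a point, return the values of the data there and the gradient of a prescribed linear combination of their components. If this gradient does not exist, return any vector determined by the data near that point.

**[O2]** Given a point, return a nearest point in $U$, or in $E$.

**[O3]** Given $y$, $q$ and $\eta>0$, return a point that maximizes $H(y,\cdot,q)$ over $S(y)$ within $\eta$, or report that $S(y)=\emptyset$.

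The algorithm returns an initial state and a step control, which determine a process, together with multipliers.

**Definition 2.1.** A process $(x,u)$ is an *$\varepsilon$-extremal* of $(P)$ if there are a Lipschitz arc $q$, a point $a\in E$, and bounded measurable functions $\gamma^b$, $\gamma^g\ge0$ and $m\ge0$ such that the following hold, with $\Lambda:=1+|q|+|\gamma|+m$.

(i) We have $|(x(0),x(1))-a|\le\varepsilon$ and $h(x(t))\le\varepsilon$ for all $t$. Almost everywhere along the process, $|b|+|g^+|\le\varepsilon$, and $\gamma^g_j=0$ whenever $g_j<-\varepsilon$.

(ii) For almost every $t$,
$$(\dot q(t),0)\in\partial_\varepsilon\mathcal L_{q(t),\gamma(t)}(x(t),u(t))+\big(m(t)\,\partial^>_\varepsilon h(x(t))\big)\times N^L_U(u(t))+\varepsilon\Lambda(t)B.$$

(iii) For almost every $t$ there is $y\in x(t)+\varepsilon B$ such that
$$H(x(t),w,q(t))\le H(x(t),u(t),q(t))+\varepsilon(1+|q(t)|)\quad\text{for all }w\in S(y).$$

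(iv) $(q(0),-q(1))\in\partial_\varepsilon l(x(0),x(1))+N^L_E(a)+\varepsilon B$.

The measure associated with the state constraint is $m(t)\,dt$. The cost multiplier equals one, and abnormal multipliers arise after normalization as $\varepsilon\to0$. For related asymptotic conditions see [16].

Without mixed constraints, $S(y)=U$ in (iii). If $S$ is Lipschitz of rank $M$, which is the situation studied in [1], then (iii) gives the same inequality on $S(x(t))$ with $(1+KM)\varepsilon$ in place of $\varepsilon$. For irregular mixed constraints, $S(y)$ may be much smaller than $S(x(t))$.

### 3. AUXILIARY RESULTS

The first lemma is a variant of the inner loop of [6, 20, 23]. We prove it in the form that we use.

**Lemma 3.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be Lipschitz of known rank $A$, and let $z\in\mathbb R^d$, $r>0$ and $0<\sigma\le1$. There is a randomized procedure that almost surely returns either*

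- *a* step*, that is, a point $z'\in z+rB$ with $\psi(z')\le\psi(z)-\sigma Ar/8$, or*
- *a* certificate*, that is, a vector $\zeta\in\partial_r\psi(z)$ with $|\zeta|\le\sigma A$.*

*The expected number of evaluations of $\psi$ and $\nabla\psi$ is at most an absolute constant times $\sigma^{-2}$.*

*Proof.* Start with the gradient $\zeta$ at a uniformly distributed point of $z+rB$, and repeat the following pass.

If $|\zeta|\le\sigma A$, return $\zeta$. Otherwise put $z'=z-r\zeta/(2|\zeta|)$, and return $z'$ if $\psi(z')\le\psi(z)-r|\zeta|/8$. If both tests fail, draw $\omega\in(\sigma r/16)B$ and $s\in[0,1]$ uniformly and independently. Set
$$\zeta'=\nabla\psi(z+\omega+s(z'-z)),\qquad\alpha=\frac{|\zeta|^2}{8A^2},$$
and replace $\zeta$ by $\zeta+\alpha(\zeta'-\zeta)$.

The gradients exist almost surely by Rademacher's theorem, and $\zeta$ stays in $\partial_r\psi(z)$. Condition on the past and suppose that both tests fail. By Fubini's theorem,
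$$\mathbb E\langle\zeta',z'-z\rangle=\mathbb E[\psi(z'+\omega)-\psi(z+\omega)]\ge-\frac{r|\zeta|}8-\frac{\sigma Ar}8\ge-\frac{r|\zeta|}4.$$
Hence $\mathbb E\langle\zeta',\zeta\rangle\le|\zeta|^2/2$, and
$$\mathbb E|\zeta+\alpha(\zeta'-\zeta)|^2\le|\zeta|^2-\alpha|\zeta|^2+4\alpha^2A^2=|\zeta|^2-\frac{|\zeta|^4}{16A^2}.$$

Number the passes from $0$. Let $X_j$ be the value of $|\zeta|^2/A^2$ at the start of pass $j$ if that pass takes place and both its tests fail, and let $X_j=0$ otherwise. Jensen's inequality gives $\mathbb EX_{j+1}\le\mathbb EX_j-(\mathbb EX_j)^2/16$, so $\mathbb EX_j\le16/j$. A nonzero $X_j$ exceeds $\sigma^2$. The procedure therefore survives pass $\lceil32\sigma^{-2}\rceil$ with probability at most $1/2$. This holds for every initial $\zeta$, and the bound on the expectation follows. $\square$

For the lower bounds we use the following theorem of Kornowski and Shamir ([14], Sect. 3). An oracle is *local* if its answer at a point depends only on the function near that point.

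**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d,T\ge2$, and consider a randomized algorithm making $T$ queries to a local oracle. There is a function $\varphi:\mathbb R^d\to\mathbb R$, Lipschitz of rank $C_0$ and with $\varphi(0)-\inf\varphi\le C_0$, such that, with probability at least $1-C_0Te^{-c_0d}$, every queried point is at distance at least $c_0$ from the set $\{z:\partial^C\varphi(z)\cap c_0B\ne\emptyset\}$.*

One might try to iterate Lemma 3.1 on the cost, regarded as a function of the initial state and the control. This can stop far from any extremal.

**Example 3.3.** Identify $\mathbb R^2$ with $\mathbb C$ and put $\beta(s)=\frac\pi2\sin(\log s)$. Let $f$ be bounded and Lipschitz, with $f(x)=\mathrm i\beta(|x|)x$ for $0<|x|\le2$. There are no controls or constraints, $L=0$, and $l(x_0,x_1)=(2+\operatorname{Re}x_1)^+$. For $|x_0|\le1$ the reduced cost is
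$$F(x_0)=2+\operatorname{Re}\big(e^{\mathrm i\beta(|x_0|)}x_0\big).$$
On the circles where $\sin(\log|x_0|)=\pm1$ its gradient is $(0,\mp1)$. Thus $0\in\partial^CF(0)$.

However, for small $\varepsilon$, an $\varepsilon$-extremal with $|x(0)|\le1$ would have
$$|q(0)|\le\varepsilon,\qquad|q(1)|\ge1-\varepsilon,\qquad|\dot q|\le K|q|+\varepsilon(1+|q|).$$
Gronwall's inequality excludes this. The reason for the discrepancy is that an average of adjoint arcs need not be an adjoint arc.

### 4. COMPUTING EXTREMALS OF (P)

**Theorem 4.1.** *Assume [H1]–[H3] and let $0<\varepsilon\le1$. There is a randomized algorithm, using [O1]–[O3], that almost surely stops and returns an $\varepsilon$-extremal $(x,u)$ of $(P)$, with its multipliers, such that*
$$J(x,u)\le J^0+\varepsilon.$$
*The expected number of calls is at most $C\varepsilon^{-13}$, where $C$ depends only on $K$. Furthermore:*

a) *If [O3] is not available, the same holds with condition (iii) omitted.*

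b) *If the state and mixed constraints are absent and $E=E_0\times\mathbb R^n$, the exponent $13$ can be replaced by $7$.*

To relate $\varepsilon$-extremals to the exact maximum principle we need regularity of the mixed constraints. Call $\gamma$ *complementary* at $(x,u)$ if $\gamma^g\ge0$ and $\langle\gamma^g,g(x,u)\rangle=0$.

**[R]** The set $U$ is compact. If $u\in S(x)$, $\gamma$ is complementary at $(x,u)$, and $(\alpha,-\nu)\in\partial^C\langle\gamma,(b,g)\rangle(x,u)$ for some $\alpha$ and some $\nu\in N^L_U(u)$, then $\gamma=0$.

For continuously differentiable $b$ and $g$, this is the Mangasarian–Fromovitz condition. For $\lambda\ge0$, let $\mathcal M_\lambda(x,q)$ be the set of pairs $(u,\xi)$ such that $u$ maximizes $\langle q,f(x,\cdot)\rangle-\lambda L(x,\cdot)$ over $S(x)$ and, for some complementary $\gamma$,
$$(\xi,0)\in\partial^C\big(\lambda L-\langle q,f\rangle+\langle\gamma,(b,g)\rangle\big)(x,u)+\{0\}\times N^L_U(u).$$

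**Theorem 4.2.** *Assume [H1], [H2] and [R]. Let $(x_j,u_j)$ be $\varepsilon_j$-extremals, with $\varepsilon_j\to0$ and $x_j(0)$ bounded. A subsequence of $x_j$ converges uniformly to an arc $x$ that satisfies the state and endpoint constraints. There are $\lambda\ge0$, $p\in W^{1,1}$, a measure $\mu\ge0$ and a Borel function $\theta$ such that*

- $\lambda+\|p\|_\infty+\mu([0,1])>0$;
- $(\dot x(t),\dot p(t))\in\operatorname{co}\{(f(x(t),u),\xi):\ (u,\xi)\in\mathcal M_\lambda(x(t),q(t))\}$ *a.e.*;
- $(p(0),-q(1))\in\lambda\partial^Cl(x(0),x(1))+N^L_E(x(0),x(1))$;
- $\theta(t)\in\partial^>h(x(t))$ *and* $h(x(t))=0$ *for $\mu$-almost every $t$.*

*Here $q(t)=p(t)+\int_{[0,t)}\theta\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\theta\,d\mu$. If $u_j\to u^*$ a.e., then $(x,u^*)$ is admissible and only pairs with $u=u^*(t)$ are needed in the convex hull.*

In the last case, with $b$ and $g$ continuously differentiable, these are the conclusions of Theorem 4.1 of [1] in explicit multiplier form, except that $\partial^Cl$ replaces $\partial^Ll$. The next theorem shows that this change is unavoidable, as are several other features of our Theorem 4.1. It is obtained by embedding known static obstructions into $(P)$.

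**Theorem 4.3.** *There are absolute constants $K$ and $c>0$ such that the following hold for problems satisfying [H1]–[H3], when $0<\varepsilon\le c$ and $n=k$ is large.*

a) *A deterministic algorithm that always returns an $\varepsilon$-extremal needs at least $n-2$ calls on some problem.*

b) *A randomized algorithm that succeeds with probability at least $1/2$ on every problem needs at least $e^{cn}$ calls under each of the following changes of the task.*

1. *The process in [H3] exists but is not supplied.*
2. *The oracle [O3] is withdrawn and (iii) is retained.*
3. *In (iv), $\partial_\varepsilon l$ is replaced by the union of the sets $\partial^Ll$ over the $\varepsilon$-ball.*
4. *Both [O3] and (iii) are dropped and, for problems with $U=\mathbb R^k$ and no state or mixed constraints, (ii) is replaced by the partially convexified inclusion*
$$\dot q\in\operatorname{co}\{\xi:\ (\xi,\beta)\in\partial^L(L-\langle q,f\rangle)(z),\ |z-(x,u)|\le\varepsilon,\ |\beta|\le\varepsilon\Lambda\}+\varepsilon\Lambda B.$$

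### 5. PROOF OF THEOREM 4.1

We define a merit function and the algorithm, bound the number of calls, and then examine the output. Throughout, $C$ denotes constants that depend only on $K$. Fix $0<\eta\le1/32$, to be chosen at the end, and put
$$\tau=\eta^4,\qquad N=\Big\lceil\frac{24K^2}{\eta\tau}\Big\rceil,\qquad r=\frac1N,\qquad\text{so that}\qquad\frac r\tau\le\frac\eta{24K^2}.\tag{5.1}$$
*Cell $i$* is the interval $[(i-1)r,ir]$.

A *configuration* consists of $e=(e_0,e_1)\in\mathbb R^{2n}$ and points $z_i=(y_i,v_i)\in\mathbb R^n\times\mathbb R^k$, $i=1,\dots,N$. It determines states and costates
$$x_i=e_0+r\sum_{j\le i}f(z_j)\quad(0\le i\le N),\qquad q_i=\frac1\tau\Big(e_1-x_N+r\sum_{j\ge i}(y_j-x_j)\Big)\quad(1\le i\le N+1).$$
For $z=(y,v)$ set
$$\pi(z;x)=|y-x|^2+d_U(v)^2+|b(z)|^2+|g^+(z)|^2+h^+(y)^2.$$
The merit function is
$$\Phi=l(e)+\frac{d_E(e)^2+|e_1-x_N|^2}{2\tau}+r\sum_{i=1}^N\Big(L(z_i)+\frac{\pi(z_i;x_i)}{2\tau}\Big).$$
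All its terms are nonnegative.

**Proposition 5.1.** *A configuration with $\Phi\le J^0+2\eta$ can be found with at most $CN/\eta$ expected calls.*

*Proof.* Take $e=(x^0(0),x^0(1))$ and $z_i=(x^0(s_i),u^0(s_i))$, where the $s_i$ are independent and $s_i$ is uniform in cell $i$. Almost surely all the constraint terms of $\Phi$ vanish. The vector $x_i$ has mean $x^0(ir)$ and, by independence, variance at most $K^2r$. Also $|y_i-x^0(ir)|\le Kr$. Hence
$$\mathbb E|y_i-x_i|^2\le4K^2r,\qquad\mathbb E|e_1-x_N|^2\le K^2r,$$
and $\mathbb E\Phi\le J^0+5K^2r/(2\tau)\le J^0+\eta$. By Markov's inequality, $\Phi\le J^0+2\eta$ with probability at least $\eta/(2K)$. We repeat the draw until this happens. $\square$

Starting from this configuration, the algorithm performs *sweeps*. A bar denotes the value of a quantity at the start of the current sweep. Barred quantities stay frozen during the sweep. They define the local objectives
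$$\varphi_0(e)=l(e)-\langle\bar q_1,e_0\rangle+\frac{d_E(e)^2+|e_1-\bar x_N|^2}{2\tau},\qquad\varphi_i(z)=-H(z,\bar q_i)+\frac{\pi(z;\bar x_i)}{2\tau}.$$
For each $i$, let $j(i)$ minimize $L(\bar z_j)+\pi(\bar z_j;\bar x_j)/(2\tau)$ over the indices $j$ with $|j-i|\le\eta N$.

A sweep uses three tests. Lemma 3.1 is always applied with radius $r$ and $\sigma=16\eta$.

**Endpoint test.** Let $a$ be a nearest point to $\bar e$ in $E$, and put
$$\omega_0=(-\bar q_1,\bar q_{N+1})+\frac{\bar e-a}\tau.$$
Apply Lemma 3.1 at $\bar e$ to $\psi_0=l+\langle\omega_0,\cdot\rangle$, with $A_0=K+|\omega_0|$.

**Jump test in cell $i$.** There are two candidates $z'=(y',v')$. One is $\bar z_{j(i)}$. The other is $(y_i,w)$, where $w$ is the answer of [O3] to $(y_i,\bar q_i,\eta)$. The latter is omitted if $S(y_i)=\emptyset$ or if [O3] is not available. A candidate is *accepted* if
$$\varphi_i(z')\le\varphi_i(z_i)-\eta(1+|y'-y_i|).\tag{5.2}$$

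**Gradient test in cell $i$.** Let $u_i$ be a nearest point to $v_i$ in $U$, and put
$$\gamma_i=\frac{(b(z_i),g^+(z_i))}\tau,\qquad m_i=\frac{h^+(y_i)}\tau,\qquad\omega_i=\frac{(y_i-\bar x_i,\ v_i-u_i)}\tau,\qquad\Lambda_i=1+|\bar q_i|+|\gamma_i|+m_i.$$
Apply Lemma 3.1 at $z_i$ to $\psi_i=\mathcal L_{\bar q_i,\gamma_i}+m_ih+\langle\omega_i,\cdot\rangle$, with $A_i=2K\Lambda_i+|\omega_i|$.

A sweep runs as follows.

1. Perform the endpoint test. If it returns a step, move $e$ there and end the sweep. Otherwise set $i=1$.
2. Perform the jump test in cell $i$. If a candidate is accepted, move $z_i$ there and end the sweep.
3. Perform the gradient test in cell $i$. If it returns a certificate, go to 4. If it returns a step, move $z_i$ there. Then end the sweep if this was its $N$th step, counting all cells together, and return to 2 if it was not.
4. If $i=N$, the algorithm stops. Otherwise increase $i$ by one and return to 2.

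When a sweep ends at 1, 2 or 3, we call it *interrupted* and begin a new one.

**Proposition 5.2.** *Every interrupted sweep lowers $\Phi$ by at least $\eta r/2$.*

*Proof.* We first show that each step lowers its local objective by at least $\eta r$. Use $d_U(v')\le|v'-u_i|$ and the scalar inequality
$$(s'^+)^2\le(s^+)^2+2s^+(s'-s)+(s'-s)^2.$$
For $|z'-z_i|\le r$ they give
$$\varphi_i(z')-\varphi_i(z_i)\le\psi_i(z')-\psi_i(z_i)+\frac{(1+3K^2)r^2}{2\tau}.$$
Similarly, $\varphi_0(e')-\varphi_0(\bar e)\le\psi_0(e')-\psi_0(\bar e)+r^2/\tau$ for $|e'-\bar e|\le r$. Since $A_i\ge1$, a step lowers $\psi_i$ by at least $2\eta r$. By (5.1), both remainders are at most $\eta r$, which proves the claim.

Assign the length $r$ to an endpoint step, $r^2$ to a step in a cell, and $r(1+|y'-y_i|)$ to a jump. Let $\Delta$ be the total length of the moves in the sweep. An interrupted sweep has $\Delta\ge r$. At its end,
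$$\varphi_0(e)-\varphi_0(\bar e)+r\sum_i\big(\varphi_i(z_i)-\varphi_i(\bar z_i)\big)\le-\eta\Delta,\qquad|e_1-\bar e_1|+r\sum_i|y_i-\bar y_i|\le\Delta.\tag{5.3}$$

Put $\delta_i=x_i-\bar x_i$. The sweep contains either a single endpoint step, or at most $N$ steps in cells and at most one jump. Since $f$ is bounded by $K$ and Lipschitz of rank $K$, we have $|\delta_i|\le3Kr$ for all $i$. Now expand
$$|y_i-x_i|^2=|y_i-\bar x_i|^2-2\langle\bar y_i-\bar x_i,\delta_i\rangle-2\langle y_i-\bar y_i,\delta_i\rangle+|\delta_i|^2,$$
and expand $|e_1-x_N|^2$ in the same way. Exchanging the order of summation gives
$$\frac1\tau\Big(\langle\bar e_1-\bar x_N,\delta_N\rangle+r\sum_i\langle\bar y_i-\bar x_i,\delta_i\rangle\Big)=\langle\bar q_1,e_0-\bar e_0\rangle+r\sum_j\langle\bar q_j,f(z_j)-f(\bar z_j)\rangle.$$
Consequently $\Phi-\bar\Phi$ equals the left side of the first inequality in (5.3) plus
$$R=\frac1\tau\Big(\tfrac12|\delta_N|^2-\langle e_1-\bar e_1,\delta_N\rangle+r\sum_i\big(\tfrac12|\delta_i|^2-\langle y_i-\bar y_i,\delta_i\rangle\big)\Big).$$
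By (5.3), (5.1) and $\Delta\ge r$,
$$R\le\frac{9K^2r^2+3Kr\Delta}\tau\le\frac{12K^2r\Delta}\tau\le\frac{\eta\Delta}2.$$
Thus $\Phi-\bar\Phi\le-\eta\Delta/2\le-\eta r/2$. $\square$

It follows that $\bar\Phi\le J^0+2\eta\le2K$ in every sweep, and that there are at most $1+4KN/\eta$ sweeps. Each sweep uses Lemma 3.1 at most $2N+1$ times and makes at most $CN$ other calls. Conditionally on the past, each use of the lemma costs at most $C\eta^{-2}$ expected calls. The algorithm therefore stops almost surely, and its expected number of calls is at most
$$CN^2\eta^{-3}\le C\tau^{-2}\eta^{-5}=C\eta^{-13}.\tag{5.4}$$

From now on we consider the last sweep, and unbarred quantities take their final values. This sweep has no endpoint step, no jump, and fewer than $N$ steps. Hence
$$e=\bar e,\qquad r\sum_i|z_i-\bar z_i|\le r.\tag{5.5}$$
At every final $z_i$, the candidates of the jump test were rejected and the gradient test returned a certificate.

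Since $\sigma\le1/2$, that certificate gives $|\omega_i|\le2K\Lambda_i+A_i/2$, whence $A_i\le8K\Lambda_i$. Likewise $A_0\le4K$. We obtain
$$-\omega_i\in\partial_r(\mathcal L_{\bar q_i,\gamma_i}+m_ih)(z_i)+128K\eta\Lambda_iB,\qquad|\omega_i|\le8K\Lambda_i,\tag{5.6}$$
$$-\omega_0\in\partial_rl(e)+64K\eta B,\qquad|\omega_0|\le4K.\tag{5.7}$$

The merit function bounds the residuals only in mean square. The candidate $\bar z_{j(i)}$ turns this into a uniform bound, with no constraint qualification.

**Proposition 5.3.** *For every $i$,*
$$\pi(z_i;\bar x_i)\le C\eta^2,\qquad|e-a|+|e_1-\bar x_N|\le C\eta.\tag{5.8}$$

*Proof.* From $\bar\Phi\le2K$ we get
$$|e-a|^2+|e_1-\bar x_N|^2+r\sum_j|\bar y_j-\bar x_j|^2\le4K\tau.$$
This proves the second estimate. With the Cauchy–Schwarz inequality it also gives $|\bar q_i|\le C\tau^{-1/2}=C\eta^{-2}$.

The index $j=j(i)$ was chosen among at least $\eta N$ indices. Therefore
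$$L(\bar z_j)+\frac{\pi(\bar z_j;\bar x_j)}{2\tau}\le\frac{2K}\eta.$$
Since $|\bar x_i-\bar x_j|\le K\eta$, we deduce that $\pi(\bar z_j;\bar x_i)\le C\eta^2$ and $\varphi_i(\bar z_j)\le C\eta^{-2}$.

Write $\rho^2=\pi(z_i;\bar x_i)$. Then $\varphi_i(z_i)\ge\rho^2/(2\eta^4)-C\eta^{-2}$ and $|\bar y_j-y_i|\le\rho+C\eta$. As (5.2) fails for $z'=\bar z_j$, we have $\rho^2\le C\eta^2+2\eta^5\rho$. Hence $\rho\le C\eta$. $\square$

We can now define the output. Let $x(0)=e_0$ and $q(1)=\bar q_{N+1}$. In cell $i$ set
$$u(t)=u_i,\qquad\dot q(t)=\frac{\bar x_i-y_i}\tau,\qquad\gamma(t)=\gamma_i,\qquad m(t)=\begin{cases}m_i&\text{if }m_i>\eta,\\0&\text{otherwise.}\end{cases}$$
Let $x$ solve $\dot x=f(x,u)$, and let $\bar x(\cdot)$ be the polygonal arc with $\bar x(ir)=\bar x_i$. Its slope in cell $i$ is $f(\bar z_i)$. By (5.5) and (5.8),
$$\int_0^1|\dot{\bar x}-f(\bar x,u)|\,dt\le C\eta,$$
so Gronwall's inequality gives $\|x-\bar x\|_\infty\le C\eta$. By (5.5) and (5.1),
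$$|q((i-1)r)-\bar q_i|=\frac r\tau\Big|\sum_{j\ge i}(y_j-\bar y_j)\Big|\le\frac r\tau\le\eta.\tag{5.9}$$
Within cell $i$, the arc $q$ varies by $r|\bar x_i-y_i|/\tau\le C\eta$. Thus, for $t$ in cell $i$,
$$|(x(t),u_i)-z_i|+|q(t)-\bar q_i|+|(x(0),x(1))-e|\le C\eta,\qquad\Lambda_i\le C\Lambda(t).\tag{5.10}$$

We verify Definition 2.1 with $C\eta$ in place of $\varepsilon$.

*Condition (i).* The bounds on the constraints follow from (5.8) and (5.10). If $\gamma^g_j(t)>0$ in cell $i$, then $g_j(z_i)>0$, and so $g_j(x(t),u(t))\ge-C\eta$.

*Condition (ii).* We have $-\omega_i=(\dot q(t),-\nu_i)$, where $\nu_i=(v_i-u_i)/\tau$ is a proximal normal to $U$ at $u_i$. Apply the sum rule in (5.6). By (5.10),
$$\partial_r\mathcal L_{\bar q_i,\gamma_i}(z_i)\subset\partial_{C\eta}\mathcal L_{q(t),\gamma(t)}(x(t),u(t))+C\eta B.$$
If $m_i\le\eta$, then $m_i\partial_rh(y_i)\subset K\eta B$. If $m_i>\eta$, then $h(y_i)>\eta\tau>Kr$. In this case $h>0$ on $y_i+rB$, and therefore $\partial_rh(y_i)\subset\partial^>_{C\eta}h(x(t))$. Both cases give (ii).

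*Condition (iii).* Take $y=y_i$. There is nothing to prove if $S(y_i)=\emptyset$. Otherwise the answer $w$ of [O3] satisfies $\pi((y_i,w);\bar x_i)\le\pi(z_i;\bar x_i)$. Since this candidate was rejected,
$$\sup_{S(y_i)}H(y_i,\cdot,\bar q_i)\le H(y_i,w,\bar q_i)+\eta\le H(z_i,\bar q_i)+2\eta.$$
Now (5.10) and [H1] give (iii). This is the only place where [O3] is needed, which proves a).

*Condition (iv).* This follows from (5.7) and (5.10), because $(e-a)/\tau\in N^L_E(a)$.

Finally, (5.5) and (5.10) yield
$$J(x,u)\le l(e)+r\sum_iL(\bar z_i)+C\eta\le\bar\Phi+C\eta\le J^0+C\eta.$$
We choose $\eta=\varepsilon/C$ with $C$ large enough. Then (5.4) is the asserted bound.

It remains to prove b). Run the algorithm with $\tau=\eta$ in (5.1). The count in (5.4) becomes $C\tau^{-2}\eta^{-5}=C\eta^{-7}$. Otherwise the value of $\tau$ was used only to prove (5.8), which we now obtain differently.

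Here $\Lambda_i=1+|\bar q_i|$, and the second component of $\omega_0$ is $\bar q_{N+1}$. By (5.6), (5.7) and (5.9),
$$|\bar q_i|\le4K+\eta+8Kr\sum_{j=i}^N(1+|\bar q_j|).$$
Since $8Kr\le1/2$, the discrete Gronwall inequality gives $|\bar q_i|\le C$. Hence
$$\pi(z_i;\bar x_i)=\tau^2|\omega_i|^2\le C\eta^2,\qquad|e_1-\bar x_N|=\tau|\bar q_{N+1}|\le C\eta,$$
and $|e-a|\le\tau(|\omega_0|+|\bar q_1|+|\bar q_{N+1}|)\le C\eta$. This is (5.8), and Theorem 4.1 is proved. $\square$

### 6. PROOFS OF THEOREMS 4.2 AND 4.3

*Proof of Theorem 4.2.* We pass to subsequences without relabeling. The arcs $x_j$ are bounded and Lipschitz of rank $K$, so they converge uniformly to an arc $x$. By (i), it satisfies the state and endpoint constraints. Let $q_j,\gamma_j,m_j$ be the multipliers of $(x_j,u_j)$.

We claim that, for some $M$ and all large $j$,
$$|\gamma_j|\le M(1+|q_j|+\varepsilon_jm_j)\quad\text{a.e.}\tag{6.1}$$
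If not, there are times $t_j$ at which (i) and (ii) hold and $|\gamma_j|/(1+|q_j|+\varepsilon_jm_j)\to\infty$. Divide (ii) by $|\gamma_j(t_j)|$ and consider its control component, in which $h$ does not occur. With $\hat\gamma_j=\gamma_j(t_j)/|\gamma_j(t_j)|$, we find
$$(\alpha_j,\beta_j)\in\partial_{\varepsilon_j}\langle\hat\gamma_j,(b,g)\rangle(x_j(t_j),u_j(t_j)),\qquad\nu_j\in N^L_U(u_j(t_j)),\qquad\beta_j+\nu_j\to0.$$
All these sequences are bounded. By (i), any cluster point satisfies the mixed constraints and has a complementary unit multiplier. This contradicts [R].

Multiply all multipliers by $\lambda_j=(1+\|q_j\|_\infty+\|m_j\|_1)^{-1}$, keeping their names. We may assume $\lambda_j\to\lambda$. By (6.1), the error term in (ii) now tends to zero in $L^1$, and so does $\varepsilon_jm_j$. We may assume that both tend to zero almost everywhere.

Choose measurable selections in (ii). Let $\xi_j$ be the state component of the term containing $\mathcal L$, and let $m_j\theta_j$ be the term containing $h$. Put
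$$p_j(t)=q_j(t)-\int_0^t\theta_jm_j\,ds.$$
Then $\dot p_j-\xi_j\to0$ in $L^1$. By (6.1), $|\xi_j|+|\gamma_j|$ is bounded by a constant times $1+\varepsilon_jm_j$. These functions are therefore uniformly integrable, and bounded in $j$ for almost every $t$. We may assume that $p_j\to p$ uniformly and that $(\dot x_j,\xi_j)\to(\dot x,\dot p)$ weakly in $L^1$.

The images of the measures $m_j\,dt$ under $t\mapsto(t,\theta_j(t))$ converge weakly$^*$ on $[0,1]\times KB$. By Carathéodory's theorem, the limit is concentrated on the graph of $t\mapsto\partial^>h(x(t))$. Let $\mu$ be its first marginal, and let $\theta(t)$ be the barycenter of its conditional measure at $t$. Then $\theta(t)\in\partial^>h(x(t))$, and hence $h(x(t))=0$, for $\mu$-almost every $t$. Moreover $q_j(t)\to q(t)$ at $t=0$, at $t=1$, and outside a countable set.

Nontriviality follows from $1\le\lambda_j+\|p_j\|_\infty+(1+K)\|m_j\|_1$. Transversality follows from (iv), since $\partial^Cl$ and $N^L_E$ have closed graphs.

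By [R], the chain rule and the Mordukhovich criterion ([19], Thms. 10.49 and 9.40), $S$ has the Aubin property at each point of its graph. In particular, if $y_j\to x(t)$, then every element of $S(x(t))$ is a limit of elements of $S(y_j)$. We can thus pass to the limit in (i)–(iii). For almost every $t$, every cluster point of $(u_j(t),\xi_j(t))$ belongs to $\mathcal M_\lambda(x(t),q(t))$.

By Mazur's lemma, $(\dot x(t),\dot p(t))$ lies almost everywhere in the convex hull of the cluster points of $(f(x_j(t),u_j(t)),\xi_j(t))$. This gives the remaining inclusion and the last assertion. $\square$

*Proof of Theorem 4.3.* Take $f=0$, $U=\mathbb R^n$, $E=\mathbb R^{2n}$, no mixed constraints, and $J^0=K$. Unless stated otherwise, $L=0$, $l=0$, there is no state constraint, and the given process is $(0,0)$. Trajectories are constant.

In all the cases below except b1), $L$ does not depend on $x$ and $l$ does not depend on $x_0$. Hence $|q(0)|\le\varepsilon$ and $|\dot q|\le\varepsilon(1+|q|)$, which gives
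$$\|q\|_\infty\le3\varepsilon\qquad\text{for }\varepsilon\le1/4.\tag{6.2}$$

a) We use the resisting oracle of [13]. Let $l(x_0,x_1)=\varphi(x_1)$, and suppose that the algorithm makes at most $n-3$ calls. Fix a unit vector $w$, and answer each query about $\varphi$ with the value $1$ and the gradient $w$. Let $a_1,\dots,a_s$ be the distinct points among those queried and the state returned. Choose a unit vector $v$ orthogonal to $w$ and to all the $a_j$.

Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$, equal to one near zero, with $t|\chi'(t)|\le1/10$, and with support so small that the functions $\chi(|\cdot-a_j|)$ have disjoint supports. A cutoff in the variable $\log t$ will do. Set $\varphi=\tilde\varphi^+$, where
$$\tilde\varphi(x)=1+\langle v,x\rangle+\sum_j\chi(|x-a_j|)\langle w-v,x-a_j\rangle.$$
Near $a_j$ we have $\varphi(x)=1+\langle w,x-a_j\rangle$, so the answers were correct. Every gradient of $\tilde\varphi$ lies within $\sqrt2/10$ of the segment $[v,w]$. Thus $\varphi$ is Lipschitz of rank $2$, and all elements of $\partial_{1/4}\varphi(a_j)$ have norm at least $1/2$. On the other hand, (iv) and (6.2) require an element of $\partial_\varepsilon\varphi(x(1))$ of norm at most $4\varepsilon$. This is impossible for $\varepsilon<1/8$.

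b1), b2) For a uniformly distributed unit vector $v$ put
$$\varphi_v(z)=\Big(1-\big(\langle v,z\rangle-\tfrac12|z|-1\big)^+\Big)^+.$$
This function is Lipschitz of rank $3/2$ and vanishes at $4v$. By the standard estimate for spherical caps, it equals one near any fixed point with probability at least $1-e^{-n/8}$.

Take $h=\varphi_v$ in b1), and $L(x,u)=\varphi_v(u)$ in b2). Compare a run of $T$ calls with the run that uses the same random numbers and has $\varphi_v$ replaced by the constant one. With probability at least $1-(T+1)e^{-n/8}$ the two runs coincide, and $\varphi_v=1$ at the returned state in b1), or at the first value of the returned control in b2). For small $\varepsilon$, condition (i) then fails in b1), and (iii) fails in b2) by (6.2). Averaging over $v$ gives a fixed $v$ for which the success probability is at most $(T+1)e^{-n/8}$.

b3), b4) For $\varphi$ as in Theorem 3.2, the function $\tilde\varphi=\varphi-\varphi(0)+C_0$ is nonnegative. Take $l(x_0,x_1)=\tilde\varphi(x_1)$ in b3), and $L(x,u)=\tilde\varphi(u)$ in b4). After one query at the origin, each call can be simulated with one query to a local oracle for $\varphi$.

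By (6.2), a successful output provides a point within $\varepsilon$ of some $z$ such that $\partial^L\varphi(z)\cap4\varepsilon B\ne\emptyset$. This point is the returned state in b3), and the first value of the returned control in b4). Query it as well. If $4\varepsilon<c_0$, Theorem 3.2 supplies a $\varphi$ for which the success probability is at most $C_0(T+2)e^{-c_0n}$. $\square$

## REFERENCES

[1] M.H.A. Biswas and M.d.R. de Pinho, A maximum principle for optimal control problems with state and mixed constraints. *ESAIM: COCV* **21** (2015) 939–957.

[2] A. Boccia, M.d.R. de Pinho and R.B. Vinter, Optimal control problems with mixed and pure state constraints. *SIAM J. Control Optim.* **54** (2016) 3061–3083.

[3] F. Clarke, *Optimization and Nonsmooth Analysis*. John Wiley, New York (1983).

[4] F. Clarke, A decoupling principle in the calculus of variations. *J. Math. Anal. Appl.* **172** (1993) 92–105.

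[5] F. Clarke and M.d.R. de Pinho, Optimal control problems with mixed constraints. *SIAM J. Control Optim.* **48** (2010) 4500–4524.

[6] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *Adv. Neural Inf. Process. Syst.* **35** (2022).

[7] M.d.R. de Pinho and R.B. Vinter, An Euler–Lagrange inclusion for optimal control problems. *IEEE Trans. Automat. Control* **40** (1995) 1191–1198.

[8] Y. Ding and Y.-x. Yuan, Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. Preprint arXiv:2611.06739 (2026).

[9] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[10] A.A. Goldstein, Optimization of Lipschitz continuous functions. *Math. Program.* **13** (1977) 14–22.

[11] B. Grimmer and Z. Jia, Goldstein stationarity in Lipschitz constrained optimization. *Optim. Lett.* **19** (2025).

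[12] A. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization. *Trans. Amer. Math. Soc.* **349** (1997) 2871–2900.

[13] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization. *Proc. of the 36th Conference on Learning Theory* (2023).

[14] G. Kornowski and O. Shamir, Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* **23** (2022). arXiv:2104.06763.

[15] D.Q. Mayne and E. Polak, First-order strong variation algorithms for optimal control. *J. Optim. Theory Appl.* **16** (1975) 277–301.

[16] R.B. Moreira and V.A. de Oliveira, A new constraint qualification for mixed constrained optimal control. Preprint arXiv:2605.16021 (2026).

[17] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*. John Wiley, New York (1962).

[18] R. Pytlak and R.B. Vinter, A feasible directions algorithm for optimal control problems with state and control constraints: convergence analysis. *SIAM J. Control Optim.* **36** (1998) 1999–2019.

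[19] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer-Verlag, Berlin (1998).

[20] L. Tian, K. Zhou and A.M.-C. So, On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *Proc. of the 39th International Conference on Machine Learning* (2022) 21360–21379.

[21] R.B. Vinter and G. Pappas, A maximum principle for nonsmooth optimal-control problems with state constraints. *J. Math. Anal. Appl.* **89** (1982) 212–232.

[22] J. Warga, Necessary conditions without differentiability assumptions in optimal control. *J. Differential Equations* **18** (1975) 41–62.

[23] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. of the 37th International Conference on Machine Learning* (2020) 11173–11182.
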